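\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}

\title{\bf\large The Settling Bandit: When Bayesian Optimization Can Be Done\\
with Finite Total Movement, and at What Regret}
\author{Claude}
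\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether Bayesian Optimization can run forever with sublinear
regret while covering only a finite distance. We consider horizon-free policies
on $[0,1]^d$, Gaussian noise, and an RKHS ball of a stationary kernel whose
spectral density decays like $e^{-\Theta(\phi(\|\om\|))}$ for an increasing
$\phi$. The answer is yes if and only if $\int_1^\infty\phi(r)r^{-2}dr=\infty$.
In that case the least worst-case expected distance is $d^{3/2}$ up to absolute
constants. We also find the price in regret. If
$a=\lim_{r\to\infty}\log^+(\phi(r)/r)/\log\log r$ exists, the best worst-case
regret exponent compatible with finite movement is $(2a+2)/(3a+2)$. For the RBF
kernel, the best regret bound valid for all large $T$ is
$T^{2/3+(8/9+o(1))\log\log\log T/\log\log T}$. For Mat\'ern kernels, every
no-regret policy travels infinitely far on the zero function.
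\end{abstract}

\section{Introduction}

In Bayesian Optimization (BO), an experimenter looks for the maximum of an
unknown function through noisy evaluations at chosen designs. When equipment
must be carried or retuned between evaluations, the distance between consecutive
designs is a second expense. \citet{chen2024} showed that visiting each batch of
a suitable batched algorithm along a Traveling Salesman tour preserves its regret
and limits the movement in $T$ rounds to $\tilde O(T^{1-1/d})$. They asked for
algorithms whose movement depends less on the dimension $d$. We study the extreme
form of this question: can the movement stay \emph{bounded} as $T\to\infty$?

At first sight it cannot. A path of finite length converges, so the traveler
eventually samples only one tiny region. Two examples of \citet{chen2024}
describe the danger. When several designs are equally good, as for a constant
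function, they expect a sound method to keep exploring all of them. When there
are two distant peaks, a method that is reluctant to move may never learn that it
sits on the lower one.

We show that this intuition is a theorem for Mat\'ern kernels and fails for the
RBF (squared exponential) kernel. For the latter, a very short loop through a
Cantor-like set reveals the function everywhere. Our traveler surveys ever
shorter loops and relocates when they point to a better place. The lengths of the
loops must be summable, while shorter loops amplify the noise more. The balance
between these two effects determines the optimal regret, shown in
Table~\ref{tab:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Kernel & $\phi(r)$ & Best worst-case regret with finite movement\\
\midrule
Mat\'ern & $\log(1+r)$ & not $o(T)$\\
Rational quadratic & $r$ & $o(T)$, but not $O(T^\beta)$ for any $\beta<1$\\
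Spectral density $\propto e^{-\phi}$ & $r\log^a(e+r)$, $a>0$
 & $T^{\frac{2a+2}{3a+2}+o(1)}$\\
RBF & $r^2$ & $T^{\frac23+(\frac89+o(1))\frac{\log\log\log T}{\log\log T}}$\\
\bottomrule
\end{tabular}
\caption{Horizon-free policies on $[0,1]^d$ with Gaussian noise. Upper bounds hold
for all large $T$, and lower bounds for infinitely many $T$.}
\label{tab:main}
\end{table}

Our contributions, for horizon-free policies and kernels with spectral decay
$\phi$ in the sense of Assumption~\ref{asm:kernel}, are the following.
(1) Sublinear regret and finite movement are compatible exactly when
\begin{equation}\label{eq:div}
\int_1^\infty\frac{\phi(r)}{r^2}\,dr=\infty
\end{equation}
(Theorems~\ref{thm:finite} and~\ref{thm:rough}).
(2) We determine the optimal regret exponent under finite movement whenever the
limit $a$ exists, and its second-order term for the RBF kernel
(Theorems~\ref{thm:rates} and~\ref{thm:lower}). Any policy with a better rate
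travels infinitely far, almost surely, on one explicit function.
(3) Under \eqref{eq:div}, our policy moves at most $33d^{3/2}$ in expectation,
whatever the kernel, the norm bound and the noise level. No no-regret policy can
guarantee less than $d^{3/2}/128$ (Theorem~\ref{thm:dim}).

\section{Related Work}

\paragraph{BO with Movement Costs}
Route planning for BO appears in \citet{folch2022}. The guarantee of
\citet{chen2024} combines it with the batched algorithm of \citet{li2022}. For
very smooth kernels, the best earlier movement bound we know comes from rare
switching. The \texttt{MINI} algorithms of \citet{calandriello2022} change their
design $\tilde O(\gamma_T)$ times, where $\gamma_T$ is the maximum information
gain. For the RBF kernel this gives polylogarithmic movement with regret
$\sqrt T$ up to logarithms. \citet{choi2026} bound the travel of a kernelized
bandit with drifting rewards. All these movement bounds grow with $T$. If only the
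sum of regret and movement matters, \texttt{MINI} is better than our policy.

\paragraph{Limited Switching}
With finitely many arms and a known horizon, the price of few batches or switches
was studied by \citet{perchet2016} and \citet{simchi2019}, and the rate $T^{2/3}$
is familiar there from explore-then-commit. \citet{ma2026} prove lower bounds for
batched kernelized bandits, and \citet{koren2017} treat adversarial bandits with
metric costs. These results do not settle our question, because a path of finite
length can switch and adapt in every round.

\paragraph{Extrapolation from Small Sets}
The closest ideas concern noiseless BO. \citet{vazquez2010} observed that the RBF
posterior variance can vanish away from the samples. \citet{yarotsky2013} showed
that, in one dimension, any infinite set determines the process if the spectral
density decays exponentially. He also showed that expected improvement can have a
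convergent trajectory. We need stability under noise, and short tours in every
dimension. Condition \eqref{eq:div} is the classical uniqueness condition of
\citet{ingham1934} and \citet{levinson1940}. Lemma~\ref{lem:cantor} is a discrete
form of the fact that self-similar Cantor sets have positive capacity
\citep{ransford1995}. Sampling along short curves has been studied for
bandlimited fields \citep{grochenig2015}.

\paragraph{Chasing Nested Sets}
Our traveler must follow a shrinking set of plausible maximizers. The tool we use
for this, Lemma~\ref{lem:chase}, is assembled from known ideas: the perturbed
leader of \citet{kalai2005}, applied at all scales, and an expected-maximum
potential like the mean width in \citet{bubeck2020}. Theorem~\ref{thm:dim} embeds
the harmonic-sum argument of \citet{borodin1992} in a fixed objective function.

\section{Setting the Stage}

\subsection{Problem Setup}
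The traveler starts at $\x_0\in M=[0,1]^d$, where $d\ge1$. In round $t$ it chooses
$\x_t\in M$ and observes $f(\x_t)+\varepsilon_t$. The $\varepsilon_t$ are
independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The function $f$
belongs to the ball $\F=\{f:\|f\|_{\Hk}\le B\}$, $B>0$, of the reproducing kernel
Hilbert space (RKHS) of a kernel $k$ on $M$. A policy may randomize and knows
$k,B,\sigma$. It is \emph{horizon-free}: it produces one infinite sequence of
designs. With $\Delta_f=\max_Mf-f$ and the Euclidean norm, put
\[
R_T=\sum_{t=1}^T\Delta_f(\x_t),\qquad \Rb_T=\sup_{f\in\F}\E_fR_T,\qquad
C_T=\sum_{t=1}^T\|\x_t-\x_{t-1}\|,\qquad C_\infty=\lim_TC_T .
\]
A policy is \emph{no-regret} if $\E_fR_T=o(T)$ for each $f\in\F$.

\subsection{Kernels and Their Spectral Decay}
\begin{assumption}\label{asm:kernel}
The kernel is $k(\x,\x')=\int e^{\mathrm i\om\cdot(\x-\x')}S(\om)\,d\om$ for an
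even probability density $S$ on $\mathbb R^d$. There are an increasing bijection
$\phi$ of $[0,\infty)$ and $c_1,c_2>0$ with
\[
\int e^{2c_1\phi(\|\om\|)}S(\om)\,d\om<\infty,\qquad
\inf_{\om}e^{2c_2\phi(\|\om\|)}S(\om)>0 .
\]
\end{assumption}
This assumption is in force throughout. It covers the kernels of
Table~\ref{tab:main} with any length scales. We say that the kernel has
\emph{index} $a\in[0,\infty]$ if $\log^+(\phi(r)/r)/\log\log r\to a$ as
$r\to\infty$, where $\log^+=\max(\log,0)$. We write
\[
\alpha(a)=\frac{2a+2}{3a+2},\qquad\alpha(\infty)=\frac23 .
\]

The space $\Hk$ consists of the real functions on $M$ of the form
\begin{equation}\label{eq:rkhs}
g(\x)=\int e^{\mathrm i\om\cdot\x}G(\om)\,d\om,\qquad\text{with}\quad
\|g\|_{\Hk}^2=\min_G\int\frac{|G|^2}{S}<\infty .
\end{equation}
We have $\|g\|_\infty\le\|g\|_{\Hk}$, where $\|\cdot\|_\infty$ is taken over $M$,
and closed balls of $\Hk$ are compact in $C(M)$.

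For the lower bounds, fix a smooth even probability density $G_h$ supported in
$\{\|\om\|\le1/\sqrt d\}$, and let $h$ be the function it defines through
\eqref{eq:rkhs}. Then $1/2<\cos1\le h\le1$ on $M$. Multiplying $h$ by a polynomial
replaces $G_h$ by a combination of its derivatives, so every such product lies in
$\Hk$.

\subsection{Asymptotic Notations}
The constants $A,A_1,A_2,c,c'$ and those hidden in $O(\cdot)$ may depend on
$d,k,B,\sigma$ and on other fixed parameters. Numerical constants are absolute. We
abbreviate $\psi(\ell)=\ell\log\log\ell/\log\ell$, so that
$e^{\psi(\log T)}=T^{\log\log\log T/\log\log T}$.

\section{The Framework: Survey Nearby, Then Relocate}

The policy alternates between two steps. It estimates $f$ on all of $M$ from a
short loop, and then it moves to a plausible maximizer and rests there.

\subsection{Surveys}
\begin{definition}
Let $\epsilon,\rho\in(0,1)$. A pair $(m,\delta)$ with $m\in\mathbb N$ and
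$\delta>0$ is \emph{admissible} for $(\epsilon,\rho)$ if the following holds. Each
$\z\in M$ can be measurably assigned a list $P$ of $m$ points of $M$, repetitions
allowed, on a closed tour from $\z$ of length at most $\rho$, such that
\[
\|g\|_{\Hk}\le2B\ \text{ and }\ \max_P|g|\le\delta
\quad\Longrightarrow\quad\|g\|_\infty\le\epsilon .
\]
Let $N(\epsilon,\rho)$ be the least value of
$m\lceil18\sigma^2\delta^{-2}\log(2m/\epsilon)\rceil$ over admissible pairs.
\end{definition}

An \emph{$(\epsilon,\rho)$-survey} from $\z$ takes $N(\epsilon,\rho)$ rounds. It
follows the tour of a minimizing pair once, and evaluates each point of $P$
equally often. Fix a sequence that is dense in $\F$ for $\|\cdot\|_\infty$. The
survey returns its first member $\hat f$ that is within $2\delta/3$ of all $m$
sample means, or $\hat f=0$ if there is none.

By the Gaussian tail bound, all sample means are within $\delta/3$ of $f$ with
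probability at least $1-\epsilon$. In that case a suitable member exists, and
$\max_P|\hat f-f|\le\delta$. Hence, whatever happened before the survey,
\begin{equation}\label{eq:survey}
\PP_f(\|\hat f-f\|_\infty>\epsilon)\le\epsilon .
\end{equation}

\subsection{Relocation with a Fixed Random Preference}
Let $\mathcal Q_l$ be the family of $2^{dl}$ closed dyadic subcubes of $M$ of side
$2^{-l}$. Give each cube an independent standard Gumbel variable $\xi_Q$, shifted
to have mean zero, and define
\[
W(\x)=\sum_{l\ge1}2^{-l/2}\max\{\xi_Q:\x\in Q\in\mathcal Q_l\}.
\]
Since $\E\max_{Q\in\mathcal Q_l}|\xi_Q|=O(l)$, the series almost surely converges
uniformly, and $\|W\|_\infty$ is integrable. Each term is upper semicontinuous, so
$W$ attains its maximum on every nonempty compact set.

The schedule depends on a \emph{pace}, which is either $q_j=\log(j+2)$ or
$q_j=\sqrt j$. The second pace is needed only for the refined RBF rate. For
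$j\ge1$ put
\begin{gather*}
\ell_j=j\log5+e^{j/q_j},\qquad\epsilon_j=e^{-\ell_j},\qquad
\rho_j=\frac1{\log(j+2)}-\frac1{\log(j+3)},\\
N_j=N(\epsilon_j,\rho_j),\qquad H_j=N_1+\dots+N_j,\qquad
t_j=\lceil H_{j+1}/\epsilon_j\rceil,\qquad t_0=0 .
\end{gather*}
For both paces,
\begin{equation}\label{eq:sched}
\epsilon_{j+1}\le\frac{\epsilon_j}5\le5^{-j-1},\quad\sum_j\rho_j<1,\quad
\log\frac1{\rho_j}\sim\log j,\quad\ell_{j+1}-\ell_{j-1}=O(\ell_j/q_j).
\end{equation}
In particular $t_{j-1}\le\frac25H_{j+1}/\epsilon_j$, so $t_j-t_{j-1}>N_j$ and each
survey fits into its phase.

\begin{algorithm}[ht]
\caption{Survey and Relocate}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $W$ once, and set $\z_0\gets\x_0$.
\For{phase $j=1,2,\dots$}
\State Run an $(\epsilon_j,\rho_j)$-survey from $\z_{j-1}$ to obtain $\hat f_j$.
\State $\X_j\gets\{\x\in M:\hat f_j(\x)\ge\max_M\hat f_j-3\epsilon_j\}$.
\State Move to the maximizer $\z_j$ of $W$ on $\X_j$, and stay there through
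round $t_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results: Seeing Far While Moving Little}

\subsection{Short Tours That Determine the Function}
We use the following classical result, which also appears as Theorem~7 in the
arXiv version of \citet{poltoratski2013}.

\begin{theorem}[\citealp{levinson1940}]\label{thm:lev}
Let $\nu$ be a finite complex measure on $\mathbb R$ with
$\int_1^\infty r^{-2}\log|\nu|((r,\infty))\,dr=-\infty$. If its Fourier transform
vanishes on an interval of positive length, then $\nu=0$.
\end{theorem}

\begin{lemma}\label{lem:star}
Under \eqref{eq:div}, every $(\epsilon,\rho)$ has an admissible pair.
\end{lemma}
\begin{proof}
Fix $\z\in M$ and a dense sequence $\bm y_i$ in $M\setminus\{\z\}$. Form a star
from segments that start at $\z$, point toward the $\bm y_i$, and have positive
lengths summing to at most $\rho/4$. We take the segments short enough to lie in
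$M$.

Suppose that $g\in\Hk$ vanishes on the star, and extend it by \eqref{eq:rkhs}. For
a unit vector $\bm v$, the function $s\mapsto g(\z+s\bm v)$ is the Fourier
transform of a measure $\nu$ with
\[
|\nu|((r,\infty))\le\int_{\|\om\|>r}|G|
\le\|g\|_{\Hk}\Big(\int_{\|\om\|>r}S\Big)^{1/2}=O(e^{-c_1\phi(r)}).
\]
By Theorem~\ref{thm:lev}, $g(\bm y_i)=0$ for every $i$. So $g=0$ on $M$.

The compact set $\{g:\|g\|_{\Hk}\le2B,\ \|g\|_\infty\ge\epsilon\}$ is therefore
covered by the open sets $\{g:|g(\bm p)|>\delta\}$, with $\bm p$ in the star and
$\delta>0$. A finite subcover gives a list $P$ and a tolerance $\delta$, with a
tour from $\z$ of length at most $\rho/2$. Do this for each point of a finite
$\rho/4$-net of $M$, and take the largest $m$ and the smallest $\delta$. Any other
starting point uses the list of a nearest net point, at an extra length of at most
$\rho/2$.
\end{proof}

To obtain rates we need explicit designs. The next one has about $n^d$ points, but
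its tour length does not grow with $n$.

\begin{lemma}\label{lem:cantor}
Suppose that $\phi(r)\ge r(\log r)^b$ for some $b>0$ and all large $r$, and put
$\kappa_n=(\log n)^{-b}$. If $\phi(r)=r^2$, we may put $\kappa_n=n^{-1/2}$
instead. There is a constant $A$ such that, for all $\epsilon,\rho\in(0,1)$ and
all $n\ge3$ with $(A\kappa_n)^n\le\epsilon/2$, the following pair is admissible:
\[
m=(2n)^d,\qquad\delta=\frac\epsilon2\Big(\frac\rho A\Big)^n .
\]
\end{lemma}
\begin{proof}
\emph{The design.} Let $n'=2^s\in[n,2n)$ and $\lambda=2^{-d-1}$, and let
\[
E=\Big\{\sum_{l=1}^sw_l\lambda^l:w\in\{0,1\}^s\Big\}\subset[0,1].
\]
The partial sums of the points of $E^d$ form a tree rooted at the origin. Level
$l$ has $2^{dl}$ edges of length at most $\sqrt d\lambda^l$, so the tree has length
at most $\sqrt d$. Put $\zeta=\rho/(2\sqrt d)\le1/2$, and choose a diagonal sign
matrix $D$ with $\z+\zeta D[0,1]^d\subset M$. Walking around the scaled tree
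visits $P=\z+\zeta DE^d$ in a closed tour of length at most $\rho$.

\emph{Polynomials.} Write $|p|_1$ for the sum of the absolute values of the
coefficients of a polynomial $p$. Fix a point of $E$. Exactly $2^{s-l}$ other
points first differ from it in digit $l$, and each is at distance at least
$\lambda^l/2$. So the product of its distances to all other points is at least
\[
\prod_{l=1}^s(\lambda^l/2)^{2^{s-l}}\ge(\lambda^2/2)^{n'} .
\]
Each Lagrange basis polynomial of $E$ thus has $|\cdot|_1\le(4/\lambda^2)^{n'}$.

Let $p$ have total degree below $n$, and put
$\tilde p(\bm u)=p(\z+\zeta D\bm u)$. Then $\tilde p$ equals its tensor-product
interpolant on $E^d$, so
\[
|\tilde p|_1\le(n')^d(4/\lambda^2)^{dn'}\max_P|p|\le A_1^n\max_P|p| .
\]
Points of $M$ correspond to vectors $\bm u$ with coordinates at most $1/\zeta$ in
absolute value. Since the \emph{total} degree is below $n$,
\begin{equation}\label{eq:poly}
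\|p\|_\infty\le(A_1/\zeta)^n\max_P|p| .
\end{equation}

\emph{Taylor approximation.} Let $\|g\|_{\Hk}\le2B$, and let $p$ be the Taylor
polynomial of $g$ at $\z$ of degree $n-1$. By \eqref{eq:rkhs}, Cauchy--Schwarz and
Assumption~\ref{asm:kernel},
\[
|g(\x)-p(\x)|\le\frac{\|\x-\z\|^n}{n!}\int\|\om\|^n|G|
\le O(1)\,\frac{\|\x-\z\|^n}{n!}\sup_{r\ge0}r^ne^{-c_1\phi(r)} .
\]
For $r\le\sqrt n$ we have $r^n\le n!(e/\sqrt n)^n$. For $r>\sqrt n$ and large $n$
we have $c_1\phi(r)\ge\Lambda r$ with $\Lambda=c_1(\frac12\log n)^b$, and
$r^ne^{-\Lambda r}\le n!\Lambda^{-n}$. If $\phi(r)=r^2$, the same holds with
$\Lambda=c_1\sqrt n$. Enlarging the constant to cover small $n$, we get
$|g(\x)-p(\x)|\le(A_2\kappa_n\|\x-\z\|)^n$.

On $P$ we have $\|\x-\z\|\le\zeta\sqrt d$. Together with \eqref{eq:poly}, this
gives
\begin{align*}
\|g\|_\infty&\le(A_1/\zeta)^n\big(\max_P|g|+(A_2\kappa_n\zeta\sqrt d)^n\big)
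+(A_2\kappa_n\sqrt d)^n\\
&\le(A/\rho)^n\max_P|g|+(A\kappa_n)^n .\qedhere
\end{align*}
\end{proof}

\subsection{The Cost of Relocating}
We recall two properties of Gumbel variables. For finitely many weights $p_Q\ge0$
with sum $Z>0$, the maximum of $\log p_Q+\xi_Q$ has mean $\log Z$, and it is
attained at $Q$ with probability $p_Q/Z$. For nonempty compact $K\subset M$, put
$w(K)=\E\max_KW$. Then
\begin{equation}\label{eq:width}
0\le w(K)\le\sum_{l\ge1}2^{-l/2}\,dl\log2<6d .
\end{equation}

\begin{lemma}\label{lem:chase}
For deterministic nonempty compact sets $K'\subset K\subset M$, let
$U(K,K')=\{\x\in K:W(\x)\ge\max_{K'}W\}$. Then
\[
\E\diam U(K,K')\le\tfrac52\sqrt d\,\big(w(K)-w(K')\big).
\]
\end{lemma}
\begin{proof}
Fix a level $l$, and condition on the sum $V$ of all other levels of $W$. For
$Q\in\mathcal Q_l$ put $p_Q=\exp(2^{l/2}\max_{K\cap Q}V)$, with $p_Q=0$ if
$K\cap Q$ is empty. Define $p'_Q\le p_Q$ in the same way from $K'$, and let $Z$ and
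$Z'$ be the two sums. Then $\max_KW=2^{-l/2}\max_Q(\log p_Q+\xi_Q)$ has
conditional mean $2^{-l/2}\log Z$, and likewise for $K'$.

For each $Q$, consider the event that
$\log p'_Q+\xi_Q>\log p_{\tilde Q}+\xi_{\tilde Q}$ for all $\tilde Q\ne Q$. These
events are disjoint, and the one for $Q$ has conditional probability at least
$p'_Q/Z$. On it, every $\x\in K\setminus Q$ has $W(\x)<\max_{K'}W$, so that
$U=U(K,K')\subset Q$. Hence
\[
\PP(\diam U>\sqrt d\,2^{-l})\le\E\Big[1-\frac{Z'}Z\Big]\le\E\log\frac Z{Z'}
=2^{l/2}\big(w(K)-w(K')\big).
\]
Now use $\E\diam U\le\sum_{l\ge1}\sqrt d\,2^{-l}\,\PP(\diam U>\sqrt d\,2^{-l})$
and $\sum_{l\ge1}2^{-l/2}<5/2$.
\end{proof}

Taking $K'=K$ shows that $W$ almost surely has a unique maximizer on $K$. The sets
$\X_j$ take countably many values, so $\z_j$ is almost surely well defined.

\subsection{Convergence Guarantees}
\begin{theorem}\label{thm:finite}
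Under \eqref{eq:div}, Algorithm~\ref{alg:main} with either pace satisfies
\[
\sup_{f\in\F}\E_fC_\infty\le33\,d^{3/2}\qquad\text{and}\qquad\Rb_T=o(T).
\]
For each $f\in\F$, its designs converge almost surely to a global maximizer.
\end{theorem}
\begin{proof}
Put $K_0=M$ and $K_j=\{\Delta_f\le\epsilon_j\}$. These sets are deterministic.
Call phase $j$ \emph{good} if $\|\hat f_j-f\|_\infty\le\epsilon_j$. By
\eqref{eq:survey}, this fails with probability at most $\epsilon_j$. In a good
phase,
\[
K_j\subset\X_j\subset\{\Delta_f\le5\epsilon_j\}\subset K_{j-1}.
\]

If phases $j$ and $j+1$ are good, then $\z_j$ and $\z_{j+1}$ both lie in
$U(K_{j-1},K_{j+1})$. This holds even though $\X_j$ and $\X_{j+1}$ depend on $W$.
Lemma~\ref{lem:chase} gives
\[
\E_f\|\z_{j+1}-\z_j\|\le\tfrac52\sqrt d\,\big(w(K_{j-1})-w(K_{j+1})\big)
+\sqrt d\,(\epsilon_j+\epsilon_{j+1}).
\]
By \eqref{eq:sched} and \eqref{eq:width}, the sum over $j\ge1$ is at most
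$30d^{3/2}+\sqrt d/2$. The first relocation costs at most $\sqrt d$, and all
surveys together cost at most $1$. This proves the movement bound. The designs
therefore converge almost surely. By Borel--Cantelli all but finitely many phases
are good, so the limit is a maximizer.

A survey round has regret at most $2B$. A resting round of phase $i$ has expected
regret at most $(5+2B)\epsilon_i$. Let $t_{j-1}<T\le t_j$ with $j\ge2$. We have
$\epsilon_it_i\le2H_j$ for $i<j$, and $H_j\le\epsilon_{j-1}T$. Therefore
\begin{equation}\label{eq:regret}
\Rb_T\le2BH_j+(5+2B)\Big(\sum_{i<j}\epsilon_it_i+\epsilon_jT\Big)
=O(j\epsilon_{j-1}T),
\end{equation}
which is $o(T)$.
\end{proof}

\begin{theorem}\label{thm:rates}
Algorithm~\ref{alg:main} also has the following guarantees.
\begin{itemize}
\item[(i)] If the kernel has index $a\in(0,\infty]$ and $q_j=\log(j+2)$, then
$\Rb_T\le T^{\alpha(a)+o(1)}$.
\item[(ii)] For the RBF kernel and $q_j=\sqrt j$, we have
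$\Rb_T\le T^{2/3}e^{(8/9+o(1))\psi(\log T)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Condition \eqref{eq:div} holds in both cases. Suppose that
Lemma~\ref{lem:cantor} applies to $(\epsilon_j,\rho_j)$ with some
$n=n_j\ge\sqrt{\ell_j}$. Since $\log(1/\rho_j)\sim\log j$, it gives
\begin{equation}\label{eq:N}
\log N_j\le2\ell_j+(2+o(1))\,n_j\log j .
\end{equation}
Let $t_{j-1}<T\le t_j$, and write $\ell=\ell_{j-1}$. Then $j-1\le\ell\le\log T$.
By \eqref{eq:regret} and the definition of $t_j$,
\begin{equation}\label{eq:T}
\Rb_T=O(e^{-\ell}\,T\log T),\qquad\log T\le\ell_j+\log H_{j+1}+1 .
\end{equation}

(i) Here $\log\log\ell_j\sim\log j$. Fix $0<b'<b<a$, and take
$n_j=\lceil\ell_j/(b'\log j)\rceil$. With $\kappa_n=(\log n)^{-b}$ we get
$(A\kappa_{n_j})^{n_j}=e^{-(b/b'+o(1))\ell_j}$, which is at most $\epsilon_j/2$
for large $j$. Letting $b'\uparrow a$ in \eqref{eq:N} gives
$\log N_j\le(2+2/a+o(1))\ell_j$. By \eqref{eq:sched} and \eqref{eq:T}, we have
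$\log T\le(3+2/a+o(1))\ell$. The claim follows because $1-1/(3+2/a)=\alpha(a)$.

(ii) Here $\log j\sim2\log\log\ell_j$. Fix $s>2$, and take
$n_j=\lceil s\ell_j/\log\ell_j\rceil$. With $\kappa_n=n^{-1/2}$ we get
$(A\kappa_{n_j})^{n_j}=e^{-(s/2+o(1))\ell_j}\le\epsilon_j/2$ for large $j$.
Letting $s\downarrow2$ in \eqref{eq:N} gives
$\log N_j\le2\ell_j+(8+o(1))\psi(\ell_j)$. Since
$\ell_{j+1}-\ell=O(\ell/\log\ell)=o(\psi(\ell))$, we obtain
\[
\log T\le3\ell+(8+o(1))\psi(\ell).
\]
Either $\ell\ge\frac13\log T$, or $\psi(\ell)\le(\frac13+o(1))\psi(\log T)$. In
both cases $\ell\ge\frac13\log T-(\frac89+o(1))\psi(\log T)$, and \eqref{eq:T}
completes the proof.
\end{proof}

\section{Lower Bounds: What Settling Down Must Cost}

We now show that the condition on the kernel, the regret rates and the order
$d^{3/2}$ cannot be improved. We start with a standard change of measure.

\begin{lemma}\label{lem:com}
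Let $\mathcal E$ be an event determined by the first $T$ rounds, on which
$\sum_{t\le T}g(\x_t)^2\le\sigma^2$. Then
$\PP_{f+g}(\mathcal E)\ge\PP_f(\mathcal E)^2/e$.
\end{lemma}
\begin{proof}
Under $\PP_f$, put $Y=\sigma^{-2}\sum_{t\le T}g(\x_t)\varepsilon_t$ and
$V=\sigma^{-2}\sum_{t\le T}g(\x_t)^2$. The likelihood ratio is $e^{Y-V/2}$, and
$\E_fe^{-Y-V/2}=1$. By Cauchy--Schwarz,
$\PP_f(\mathcal E)^2\le\PP_{f+g}(\mathcal E)\,\E_f[e^{-Y+V/2}\mathbf 1_{\mathcal E}]
\le e\,\PP_{f+g}(\mathcal E)$.
\end{proof}

\subsection{Kernels That Force Endless Travel}
\begin{theorem}\label{thm:rough}
If \eqref{eq:div} fails, then every no-regret policy has $C_\infty=\infty$ almost
surely when $f=0$.
\end{theorem}
\begin{proof}
We first build a bump, following \citet{ingham1934}. Put
$\Phi(s)=c_2\phi(\sqrt d\,s)+\sqrt s$ and $s_i=\Phi^{-1}(i)$. Then
$\sum_{i\ge1}1/s_i=\int_0^\infty\lfloor\Phi(s)\rfloor s^{-2}ds<\infty$. Let the
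$U_i$ be independent and uniform on $[-1,1]$. For large $i_0$, the variable
$\sum_{i\ge i_0}eU_i/s_i$ has arbitrarily small support. Its characteristic
function is the product of the factors $\sin(es/s_i)/(es/s_i)$, and those with
$s_i\le|s|$ have modulus at most $1/e$. The product is thus bounded by
$e^{i_0-\Phi(|s|)}$, and the variable has a continuous density.

Let $g$ be a product of $d$ translates of this density, one for each coordinate.
Since $\phi(\|\om\|)\le\sum_i\phi(\sqrt d|\omega_i|)$, its transform satisfies
$|G|^2/S=O(\prod_ie^{-2\sqrt{|\omega_i|}})$. Hence every subcube of $M$ supports a
nonzero function $g\ge0$ in $\Hk$.

Suppose now that $\PP_0(C_\infty<\infty)>0$. A convergent sequence eventually
avoids one of any two disjoint closed subcubes. So there are a subcube $Q$ and a
time $\tau$ with $p=\PP_0(\x_t\notin Q\text{ for all }t>\tau)>0$. Take a bump $g$
supported in $Q$, scaled so that $g\in\F$ and $\tau\|g\|_\infty^2\le\sigma^2$.
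Lemma~\ref{lem:com}, applied to $\{\x_t\notin Q\text{ for }\tau<t\le T\}$, gives
$\E_gR_T\ge(p^2/e)(T-\tau)\|g\|_\infty$. This contradicts the no-regret property.
\end{proof}

\subsection{The Price in Regret}
Write $x^{(1)}$ for the first coordinate of $\x$. Our hard instance is
\[
f_0(\x)=-\mu\,x^{(1)}(1-x^{(1)})\,h(\x),
\]
where $\mu>0$ is so small that $\|f_0\|_{\Hk}\le B/2$. Its maximizers form two
opposite faces of $M$, and
\begin{equation}\label{eq:gap}
\Delta_{f_0}(\x)\ge\tfrac\mu4\min(x^{(1)},1-x^{(1)}).
\end{equation}
A traveler with finite movement spends long periods very close to one face. We
raise the other face by a perturbation that vanishes to high order at the first.
The three conditions below say that this perturbation has small norm, is hard to
detect, and is expensive to miss.

\begin{proposition}\label{prop:lower}
Fix either pace, and put $T_j=\lceil\exp(e^{j/q_j})\rceil$. Suppose that a policy
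has $\Rb_T\le\RR(T)$ for all large $T$, where $\RR(T)/\sqrt T$ is positive and
eventually nondecreasing. Suppose that there is $c\in(0,1)$ such that, for all
large $j$ and with $T=T_j$, we can choose $\eta\in(0,T^{-c}]$, $\kappa\in(0,1]$ and
a positive integer $n=O(\log T/q_j)$ satisfying, as $j\to\infty$,
\begin{itemize}
\item[(a)] $\eta\,(2/\kappa)^ne^{c_2\phi(\kappa n+1)}\to0$;
\item[(b)] $\eta^2\RR(T)(A/j)^{2n-1}\to0$ for every fixed $A$;
\item[(c)] $\eta T/\RR(T)\to\infty$.
\end{itemize}
Then $C_\infty=\infty$ almost surely under $f_0$.
\end{proposition}
\begin{proof}
Suppose instead that $p=\PP_{f_0}(C_\infty\le L)>0$ for some finite $L$. Let
\emph{window} $m$ consist of the rounds $T_{m-1}<t\le T_m$, where $T_0=0$. Let
$D_m$ be the movement in this window. Throughout, $j$ is large.

\emph{Step 1: time scales.} For both paces, differentiation gives
$j/q_j-(j-i)/q_{j-i}\ge i/(2q_j)$ for $0\le i\le j/2$. Hence
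\[
\log T_{j-i}\le1+e^{-i/(2q_j)}\log T .
\]
Put $I=\lfloor2q_j\log(1/c)\rfloor$, so that $I+1\le j/2$. For $i\le I$ we have
$1-e^{-i/(2q_j)}\ge ci/(2q_j)$. Using $n=O(\log T/q_j)$ and the monotonicity of
$\RR(t)/\sqrt t$, we find $c'>0$ such that
\begin{equation}\label{eq:scales}
T_{j-1}\le T/2,\qquad T_{j-I-1}\le eT^c,\qquad
\RR(T_{j-i})\le2e^{-c'in}\RR(T)\quad(0\le i\le I).
\end{equation}

\emph{Step 2: a quiet period.} Define
\[
D^*_j=\sum_{0\le i\le j/2}\Big(\frac1{(i+1)^2}+\frac4j\Big)D_{j-i}.
\]
Each $D_m$ appears only for $m\le j\le2m$, so $\sum_jD_j^*\le10C_\infty$. It
follows that
\[
\sum_j\frac1j\,\PP_{f_0}(D^*_j>1/j,\ C_\infty\le L)\le10L .
\]
The harmonic series diverges, so $\PP_{f_0}(D_j^*\le1/j)\ge3p/4$ for infinitely
many $j$. From now on we consider only these $j$. If $D_j^*\le1/j$, then for each
$i\le I$ the total movement in windows $j-i,\dots,j$ is at most
$\min\{1/4,(i+1)^3/j\}$.

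If no design of window $j$ is within $1/j$ of an optimal face, then
$R_T\ge\mu T/(8j)$ by \eqref{eq:gap} and \eqref{eq:scales}. By Markov's inequality
and (c), this has probability $O(j\RR(T)/T)=O(j\eta)=o(1)$. Markov's inequality
also shows that, with probability at least $1-p/4$,
\begin{equation}\label{eq:E1}
\sum_{t\le T_{j-i}}\Delta_{f_0}(\x_t)\le\frac8p\,(i+1)^2\,\RR(T_{j-i})
\qquad\text{for all }0\le i\le I .
\end{equation}
Consequently, for one of the two faces, there is an event $\mathcal E$ determined
by the first $T$ rounds with $\PP_{f_0}(\mathcal E)\ge p/5$, on which
\eqref{eq:E1} holds and
\begin{equation}\label{eq:E2}
u(\x_t)\le\min\{1/2,(i+2)^3/j\}\qquad\text{for $t$ in window }j-i,\ 0\le i\le I .
\end{equation}
Here $u(\x)$ is the distance to that face, which is $x^{(1)}$ or $1-x^{(1)}$.

\emph{Step 3: the perturbation.} Let
\[
g(\x)=\eta\Big(\frac{\sin(\kappa u(\x))}{\sin\kappa}\Big)^nh(\x).
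\]
The transform of $\sin^n(\kappa u)h$ is an average of $2^n$ translates of $G_h$
with unimodular coefficients. It is supported in $\{\|\om\|\le\kappa n+1\}$. Since
$\sin\kappa\ge\kappa/2$, Assumption~\ref{asm:kernel} and (a) give
$\|g\|_{\Hk}\to0$. So $f_0+g\in\F$. Moreover, $0\le g\le\eta\min\{1,(2u)^n\}$ on
$M$, and $g\ge\eta/2$ on the face $u=1$.

Where $u\le1/2$, \eqref{eq:gap} gives
$g^2\le(8/\mu)\eta^2(2u)^{2n-1}\Delta_{f_0}$. We use this in windows
$j-I,\dots,j$, and $g^2\le\eta^2$ before them. By
\eqref{eq:scales}--\eqref{eq:E2}, on $\mathcal E$ we have
\[
\sum_{t\le T}g(\x_t)^2\le e\eta^2T^c
+O(1)\,\eta^2\RR(T)\Big(\frac2j\Big)^{2n-1}
\sum_{i\ge0}\big((i+2)^6e^{-c'i}\big)^n .
\]
The last sum is at most the $n$th power of the constant
$\sum_i(i+2)^6e^{-c'i}$. So the right side tends to zero, by $\eta\le T^{-c}$ and
(b). Lemma~\ref{lem:com} now gives $\PP_{f_0+g}(\mathcal E)\ge p^2/(25e)$.

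\emph{Step 4: the contradiction.} The maximum of $f_0+g$ is at least $\eta/2$. On
$\mathcal E$, each design of window $j$ has value at most
$\eta(16/j)^n\le\eta/4$. This window has at least $T/2$ rounds. Therefore
$\RR(T)\ge\E_{f_0+g}R_T\ge p^2\eta T/(200e)$, which contradicts (c).
\end{proof}

\begin{theorem}\label{thm:lower}
A policy has $C_\infty=\infty$ almost surely under $f_0$ in each of the following
cases.
\begin{itemize}
\item[(i)] The kernel has index $a\in[0,\infty]$, and $\Rb_T=O(T^\beta)$ for some
$\beta<\alpha(a)$.
\item[(ii)] The kernel is RBF, and $\Rb_T=O(T^{2/3}e^{\theta\psi(\log T)})$ for
some $\theta<8/9$.
\end{itemize}
\end{theorem}
\begin{proof}
By increasing $\beta$ or $\theta$, we may drop the hidden constant and assume that
$\beta\ge1/2$ and $\theta>0$. We apply Proposition~\ref{prop:lower}, with the
resulting bound as $\RR$.

(i) Take $q_j=\log(j+2)$. If $a=\infty$, the choice $n=\kappa=1$ and
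$\eta=T^{-1/3}$ satisfies (a)--(c). Otherwise fix $a<b<b'$ with
$\beta<\alpha(b')$, and take
\[
\eta=T^{-b'/(3b'+2)},\qquad\kappa=j^{-b},\qquad
n=\Big\lceil\frac{\log T}{(3b'+2)\log j}\Big\rceil .
\]
We have $\kappa n\to\infty$ and $\log(\kappa n+1)\le j$ for large $j$. Since
$\phi(r)\le r(\log r)^b$ for large $r$, it follows that
$\phi(\kappa n+1)\le2n=o(\log T)$. The expressions in (a), (b) and (c) are then
\[
T^{-(b'-b)/(3b'+2)+o(1)},\qquad T^{\beta-\alpha(b')+o(1)},\qquad
T^{\alpha(b')-\beta},
\]
and they have the required limits.

(ii) Take $q_j=\sqrt j$, so that $q_j\sim\log\log T$ and
$\log j\sim2\log\log\log T$. Fix $\theta<\theta'<8/9$ and $3\theta'/4<s<2/3$, and
take
\[
\eta=T^{-1/3}e^{\theta'\psi(\log T)},\qquad
n=\Big\lceil\frac{s\log T}{\log\log T}\Big\rceil,\qquad\kappa=n^{-1/2}.
\]
Then $\phi(\kappa n+1)=O(n)$. The expressions in (a), (b) and (c) are
\[
T^{s/2-1/3+o(1)},\qquad e^{(2\theta'+\theta-4s+o(1))\psi(\log T)},\qquad
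e^{(\theta'-\theta)\psi(\log T)},
\]
and they have the required limits.
\end{proof}

\begin{remark}
These lower bounds need the policy to be horizon-free. Suppose that $T$ is known
and $a>0$. Apply Lemma~\ref{lem:cantor} with fixed $\rho$, $\epsilon=T^{-1/3}$ and
$n=O(\log T/\log\log\log T)$. One survey then takes $T^{2/3+o(1)}$ rounds. Staying
at a maximizer of $\hat f$ afterwards gives regret $T^{2/3+o(1)}$, with movement at
most $\sqrt d+\rho$. So for $0<a<\infty$, not knowing the horizon costs a power of
$T$ when movement must be bounded.
\end{remark}

\subsection{The Dependence on Dimension}
\begin{theorem}\label{thm:dim}
Every no-regret policy has $\E_fC_\infty\ge d^{3/2}/128$ for some $f\in\F$.
\end{theorem}
\begin{proof}
Let $V\subset\{0,1\}^d$ be a maximal set with pairwise Hamming distances at least
$d/4$. Its points are at least $\sqrt d/2$ apart, and Hoeffding's inequality gives
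$J=|V|\ge e^{d/8}$. For nonempty $Z\subset V$, put
$F_Z(\x)=h(\x)\prod_{\bm v\in Z}\|\x-\bm v\|^2\in\Hk$. Remove the points of $V$ in
uniformly random order, to get $V=Z_J\supset\dots\supset Z_1$ with $|Z_m|=m$. For
positive $\mu_i$, the function
\[
f_m=-\sum_{i=m}^J\mu_iF_{Z_i}
\]
has $Z_m$ as its set of maximizers.

Put $\eta=1/(8J)$. We choose deterministic numbers $\mu_m$ and then $\tau_m$, for
$m=J,J-1,\dots,1$, starting from $\tau_{J+1}=1$. First take $\mu_m$ so small that
\[
\mu_m\max_Z\|F_Z\|_{\Hk}\le J^{-1}\min\{B,\ \eta\sigma/\sqrt{\tau_{m+1}}\}.
\]
This ensures that $f_m\in\F$. Then take $\tau_m>\tau_{m+1}$ such that, under each
of the finitely many possible $f_m$, the design $\x_{\tau_m}$ is within
$\sqrt d/8$ of $Z_m$ with probability at least $1-\eta$. Such a time exists because
the expected instantaneous regret, summed over these functions, has time averages
tending to zero.

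By construction, $\|f_1-f_m\|_\infty\le\eta\sigma/\sqrt{\tau_m}$. By Pinsker's
inequality, the laws of the first $\tau_m$ rounds under $f_1$ and $f_m$ are within
$\eta$ in total variation.

Let $m\ge2$. Given $Z_J,\dots,Z_m$, the point removed from $Z_m$ is uniform and has
no influence on a run under $f_m$. In that run, $\x_{\tau_m}$ is therefore within
$\sqrt d/8$ of the removed point with probability at least $(1-\eta)/m$. Under
$f_1$, with probability at least $1/m-4\eta\ge1/(2m)$, this happens and
$\x_{\tau_{m-1}}$ is also within $\sqrt d/8$ of $Z_{m-1}$. The traveler then covers
at least $\sqrt d/4$ between these two times. Averaged over the random order,
\[
\E_{f_1}C_\infty\ge\frac{\sqrt d}8\sum_{m=2}^J\frac1m
\ge\frac{\sqrt d}{16}\log J\ge\frac{d^{3/2}}{128}.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion of Future Work}
On the cube and under Assumption~\ref{asm:kernel}, the movement bound of
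\citet{chen2024} can be lowered to a constant, with regret still sublinear, exactly
when \eqref{eq:div} holds. We determined that constant up to an absolute factor,
and the optimal regret exponent for every kernel that has an index. Our policy
marks a statistical limit. We do not claim that it is computationally efficient,
and its extrapolation relies on $f$ lying exactly in the RKHS. Two questions
remain: the precise sublinear rate for kernels of index zero, such as the rational
quadratic kernel, and the movement needed to tolerate a given amount of
misspecification.

\end{document}
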